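# Direct proofs of the formula and of NP-hardness for the supremal tolerance in multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supremal tolerance of an efficient solution of a multiobjective linear program measures how far the objective coefficients can move, simultaneously and independently, before efficiency is lost. Hladík and Sitarz expressed it as the value of a minimization problem. We derive their formula directly from the definition of efficiency, without a robust efficiency criterion or an intermediate optimization problem, and we verify that the minimum is attained whenever it is finite. NP-hardness then follows in a few lines from the partition problem, already for one objective and additive tolerances.

**Keywords:** *Multiobjective linear programming, efficient solution, tolerance analysis, NP-hardness.*

## 1 Introduction

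Tolerance analysis is the part of postoptimal analysis that asks how much several coefficients may change at once without spoiling a given solution. For linear programs it goes back to Wendell [13].

With several objectives, one can perturb either the weights of a scalarization [3] or the objective coefficients themselves. For the second model, Hladík [4, 5] computed tolerances that are admissible but may be too small, and Sitarz [12] gave an upper bound in the additive case. The exact value was found by Hladík and Sitarz [7]. Their main theorem is a formula for the supremal tolerance, on which their algorithm rests. They also showed that it is NP-hard to determine this tolerance and decide whether it is itself admissible.

The only earlier proof of the formula that we know is the one in [7]. It quotes the tangent cone criterion of efficiency [1] and extends it, in a lemma with two implications, to interval matrices. The lemma leads to an auxiliary optimization problem, and two further implications compare that problem with the formula.

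Our proof of the equality has one implication in each direction. We apply the efficiency hypothesis to the perturbation itself: a perturbation that destroys efficiency cannot vanish on the improving direction. A single inequality then gives both nonlinear constraints of the formula. The quoted criterion, the lemma and the auxiliary problem are no longer needed.

The gain here is a shorter route with the same elementary tools. The absolute value estimate, the choice of signs and the scaling all occur in [7], and the first two go back to Oettli and Prager [10] and Gerlach [2]. We add a proof that the minimum exists, since the argument in [7] only compares infima.

For NP-hardness the argument is replaced altogether. In [7] the difficulty is delegated to Hladík's theorem [6] on testing efficiency for all matrices of an interval family. We reduce the partition problem to the formula directly. This shows that the value alone is hard to compute, even when all perturbation scales equal one. Hardness for a single objective with interval coefficients is due to [6], and the encoding of partitions by vectors of largest 1-norm follows Mangasarian and Shiau [9].

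Section 2 fixes the notation. The formula is proved in Section 3 and NP-hardness in Section 3.1. Two examples in Section 4 explain the shape of the proof.

## 2 Preliminaries and problem statement

Inequalities, absolute values and the sign function are applied entrywise. We write $p \gneqq q$ if $p\ge q$ and $p\ne q$. The all-ones vector is $1$, and $\operatorname{diag}(v)$ is the diagonal matrix with diagonal $v$.

Given $C\in\mathbb R^{s\times n}$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we study the problem

$$\max\ Cx \quad\text{subject to}\quad Ax\le b. \tag{1}$$

A feasible point $x^*$ is *efficient* for an objective matrix $C'$ if no feasible $x$ satisfies $C'(x-x^*)\gneqq 0$. Throughout, $x^*$ is efficient for $C$, and $A^1$ consists of the rows of $A$ whose constraints are active at $x^*$. We do not assume that $x^*$ is a vertex or that the feasible set is bounded.

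Let $G\ge0$ be any $s\times n$ matrix of perturbation scales. *Additive* tolerances correspond to $G_{ij}=1$ for all $i,j$. A number $\delta\ge0$ is *admissible* if $x^*$ is efficient for $C+E$ whenever $|E|\le\delta G$. In particular, $0$ is admissible. The *supremal tolerance* is

$$\delta^{\sup}:=\sup\{\delta\ge 0;\ \delta \text{ is admissible}\}\in[0,\infty].$$

If it is finite and admissible, it is called the *maximal tolerance*. We put $\min\emptyset=\inf\emptyset=\infty$.

Two classical facts will be used, the first only for existence of the minimum and the second only for NP-hardness.

- *Fourier–Motzkin elimination* [11, Section 12.2]. For every real matrix $B$ there is a matrix $W$ such that, for all $r$, the system $Bv\le r$ is solvable if and only if $Wr\ge0$.
- *The partition problem* [8]. Given a vector $a$ of $n$ positive integers, it is NP-complete to decide whether $a^Tz=0$ for some $z\in\{\pm1\}^n$.

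## 3 Main results

The following is Theorem 1 of [7], written in the variable $d=x-x^*$.

**Theorem 1.** *If $x^*$ is an efficient solution of* (1) *and $G\ge0$, then*

$$
\begin{aligned}
\delta^{\sup}=\min\ \delta\quad\text{subject to}\quad & A^1d\le0, &&\text{(2a)}\\
& Cd+\delta G|d|\ge0, &&\text{(2b)}\\
& 1^TG|d|=1,\ \ \delta\ge0. &&\text{(2c)}
\end{aligned}
$$

*Proof.* Let $\mu\in[0,\infty]$ be the infimum in (2).

*Step 1: $\mu\le\delta^{\sup}$.* Let $\delta>\delta^{\sup}$. Then $(C+E)d\gneqq0$ for some $|E|\le\delta G$ and some $d=x-x^*$ with $x$ feasible. This $d$ satisfies (2a). Since $x^*$ is efficient for $C$, the vector $Ed$ is nonzero, so

$$0\lneqq|Ed|\le\delta G|d|.$$

Hence $Cd+\delta G|d|\ge(C+E)d\ge0$ and $1^TG|d|>0$. Dividing $d$ by $1^TG|d|$ makes $(\delta,d)$ feasible in (2), so $\mu\le\delta$.

*Step 2: $\delta^{\sup}\le\mu$.* Let $(\delta,d)$ be feasible in (2) and let $\tau>\delta$. The matrix $E=\tau G\operatorname{diag}(\operatorname{sgn}d)$ satisfies $|E|\le\tau G$, and (2b) and (2c) give

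$$(C+E)d=Cd+\tau G|d|\ \ge\ (\tau-\delta)G|d|\ \gneqq\ 0.$$

For small $t>0$ the point $x^*+td$ is feasible, because (2a) holds and the inactive constraints have positive slack. Thus no $\tau>\delta$ is admissible, and $\delta^{\sup}\le\delta$.

*Step 3: a finite $\mu$ is attained.* Split $d$ into $(u,v)$, where $v$ collects the variables belonging to zero columns of $G$. Then (2a) and (2b) have the form $Bv\le r(\delta,u)$, with $B$ constant and $r$ continuous. Eliminating $v$ turns them into $Wr(\delta,u)\ge0$; if there is no zero column, take $W=I$. The equation in (2c) reads $\sum_j g_j|u_j|=1$, where the column sums $g_j$ are positive. So the pairs $(\delta,u)$ with $\delta\le\mu+1$ that extend to a feasible solution of (2) form a nonempty compact set, on which $\delta$ attains its minimum. □

### 3.1 NP-hardness

The next statement implies Theorem 2 of [7], where the task is to compute $\delta^{\sup}$ and also to test whether it is maximal.

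**Theorem 2.** *Given* (1) *with integer data and an efficient solution $x^*$, it is NP-hard to decide whether $\delta^{\sup}=1$. This holds even for $s=1$, $x^*=0$ and $G=1^T$.*

*Proof.* For an instance $a$ of the partition problem, consider

$$\max\ -nx_1\quad\text{subject to}\quad a^Tx=0,\quad -x_1\le x_j\le x_1,\ \ j=1,\dots,n,$$

with the equation written as two inequalities. The constraints force $x_1\ge0$, so $x^*=0$ is efficient, and all of them are active there. For $G=1^T$, Theorem 1 says that $\delta^{\sup}$ is the least $\delta$ for which some $d$ satisfies

$$a^Td=0,\qquad |d_j|\le d_1\ \text{ for all } j,\qquad \delta\ \ge\ nd_1\ \ge\ \sum_{j=1}^n|d_j|\ =\ 1. \tag{3}$$

Here the inequality $nd_1\ge\sum_j|d_j|$ is just the sum of the bounds $|d_j|\le d_1$. It shows that $\delta^{\sup}\ge1$.

If (3) holds with $\delta=1$, then $|d_j|=1/n$ for all $j$, and $z=nd$ solves the partition problem. Conversely, let $z$ be a solution. After replacing $z$ by $-z$ if necessary, we have $z_1=1$, and $d=z/n$ satisfies (3) with $\delta=1$. Therefore $\delta^{\sup}=1$ if and only if the partition problem is solvable. □

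**Remark 1.** For $s=1$, admissibility of $\delta\ge 0$ means that $(C+\delta F)(x-x^*)\le0$ for all $|F|\le G$ and all feasible $x$. This is a closed condition on $\delta$, so a finite $\delta^{\sup}$ is the maximal tolerance. Hence it is also NP-hard to decide whether the maximal tolerance equals $1$.

## 4 Examples

**Example 1.** Step 2 needs the strict inequality $\tau>\delta$. Take one variable $x\ge0$, together with $C=(-1,0)^T$, $G=(1,1)^T$ and $x^*=0$. The constraints of (2) give $d=1/2$ and $\delta\ge1$, so $\delta^{\sup}=1$. However, $x^*$ is not efficient for $C+G=(0,1)^T$, so there is no maximal tolerance.

If the second objective is deleted, then again $\delta^{\sup}=1$, but now this value is admissible by Remark 1. The optimal value of (2) can thus be either admissible or inadmissible.

**Example 2.** Step 3 is not a consequence of the first two steps. Replace the feasible polyhedron by the closed convex cone

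$$K=\{x\in\mathbb R^3;\ x_1^2\le x_2x_3,\ x_2\ge0,\ x_3\ge0\},$$

and let $x^*=0$, $C=(0,0,-1)$ and $G=(1,0,0)$. Steps 1 and 2 remain valid with $d\in K$ in place of (2a). The constraints become

$$|d_1|=1,\qquad d_2d_3\ge1,\qquad d_2\ge0,\qquad \delta\ge d_3\ge0.$$

They are solvable exactly when $\delta>0$. The infimum is therefore $\delta^{\sup}=0$, and it is not attained.

## 5 Conclusion

The equality in the Hladík–Sitarz formula follows from the definition of efficiency by one estimate in each direction, for every efficient solution and every nonnegative scale matrix. The minimum exists, when finite, because the unperturbed variables can be eliminated. Applied to one explicit cone, the formula encodes the partition problem, so NP-hardness requires no earlier complexity result on interval data.
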